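\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\wU}{\widetilde{U}}
\newcommand{\wL}{\widetilde{\Lambda}}
\newcommand{\wl}{\widetilde{\lambda}}
\newcommand{\sect}[1]{\bigskip\medskip\noindent{\bf\large #1}\par\nopagebreak\medskip}
\newcommand{\subs}[1]{\bigskip{\bf #1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\begin{center}
{\bf\Large Sharp quadratic and exponential perturbation bounds\\[2pt] for the spectrum of a normal matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

Let $A\in\mathbb{C}^{n\times n}$ be normal and let $\wA=A+E$ be arbitrary, with spectra $\{\lambda_i\}_{i=1}^n$ and $\{\wl_i\}_{i=1}^n$. Sun's theorem and its refinements by Li and Sun and by Xu and Zhang bound the $\ell^2$ matching distance between the spectra by a quantity that can reach $\sqrt n\|E\|_F$. We first find the best possible bound in terms of $\tr(E)$, $\|E\|_F$, the departure from normality $\|\Delta\|_F$ of $\wA$, and the number of blocks in a block Schur form of $\wA$. We then show that the displacements of the eigenvalues have Gaussian tails. Put $\tau=\tr(E)/n$ and suppose that $\delta=\|E-\tau I\|_F>0$. For every $0<\alpha<1$ there is a permutation $\pi$ with
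\[
\sum_{i=1}^n\bigg(\exp\frac{\alpha|\wl_{\pi(i)}-\lambda_i-\tau|^2}{\delta^2}-1\bigg)\le\frac{800}{(1-\alpha)^5}\min\bigg\{n,\Big(1+\frac{\|\Delta\|_F}{\delta}\Big)^2\bigg\}.
\]
For $\alpha\ge1$ no such inequality holds with a constant depending only on $\alpha$. We also prove that the eigenvalues can be matched so that none moves by more than $(1+o(1))\sqrt{\log n}\,\|E\|_F$ as $n\to\infty$, and that the leading constant $1$ is optimal. An optimal $\ell^2$ bound for Hermitian $A$ is given as well.

\sect{1. Introduction}

We write $\mathbb{C}^{n\times n}$ for the set of complex matrices of order $n$ and $I$ for the identity. The adjoint, the trace and the Frobenius norm of $M$ are $M^*$, $\tr(M)$ and $\|M\|_F$, and $[X,Y]=XY-YX$. For Hilbert space operators, $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Logarithms are natural. If $M\in\mathbb{C}^{n\times n}$ has eigenvalues $\mu_1,\ldots,\mu_n$, we put
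\[
\delta(M):=\Big\|M-\frac{\tr(M)}{n}I\Big\|_F,\qquad
\dep(M):=\bigg(\|M\|_F^2-\sum_{i=1}^n|\mu_i|^2\bigg)^{1/2}.\tag{1.1}
\]
The second quantity is Henrici's \emph{departure from normality} [1]. It is the Frobenius norm of the strictly upper triangular part of any Schur form of $M$.

Throughout, $A\in\mathbb{C}^{n\times n}$ is normal with spectrum $\{\lambda_i\}_{i=1}^n$, and $\wA=A+E$ is arbitrary with spectrum $\{\wl_i\}_{i=1}^n$. Let $\tau:=\tr(E)/n$. For a permutation $\pi$ of $\{1,\ldots,n\}$, define
\[
\mathbb{D}_2:=\bigg(\sum_{i=1}^n|\wl_{\pi(i)}-\lambda_i|^2\bigg)^{1/2},\quad
\mathbb{D}_\infty:=\max_i|\wl_{\pi(i)}-\lambda_i|,\quad
\varepsilon_i:=\wl_{\pi(i)}-\lambda_i-\tau.\tag{1.2}
\]
Thus $\varepsilon_i$ is the displacement of $\lambda_i$ with the mean displacement $\tau$ removed.

When $\wA$ is also normal, the theorem of Hoffman and Wielandt [2] provides a permutation with $\mathbb{D}_2\le\|E\|_F$. For arbitrary $\wA$, Sun [3] obtained a permutation with
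\[
\mathbb{D}_2\le\sqrt n\,\|E\|_F.\tag{1.3}
\]
If $\wA$ is unitarily similar to a direct sum of $s$ upper triangular matrices, Li and Sun [4] improved this to
\[
\mathbb{D}_2\le\sqrt{n-s+1}\,\|E\|_F.\tag{1.4}
\]
For Hermitian $A$, the factor can be taken to be $\sqrt2$ by a result of Kahan [5]. Bounds involving $\dep(\wA)$ were found by Sun [6] and, for Hermitian $A$, by Li and Vong [7]. Xu and Zhang [8] sharpened these results by separating the trace of $E$. Their Theorems 3.6 and 3.10 contain nine estimates, among them
\[
\mathbb{D}_2^2\le\|E\|_F^2+(n-s)\delta(E)^2,\qquad
\mathbb{D}_2^2\le\|E\|_F^2+\sqrt{n-s+1}\,\delta(E)\dep(\wA).\tag{1.5}
\]
These are the strongest $\ell^2$ bounds in this setting that we know of, and Xu [9] has applied the first to the spectral variation of general matrices. For the largest displacement, [8, Remark 3.9] uses $\mathbb{D}_\infty\le\mathbb{D}_2$, which gives a worst-case factor $\sqrt n$. The finer estimates for $\mathbb{D}_\infty$ of Bhatia, Davis and McIntosh [10] and of Tang [11] require both matrices to be normal.

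This leaves two questions. What is the best bound for $\mathbb{D}_2$ in terms of the quantities in (1.5)? And when $\mathbb{D}_2$ is much larger than $\|E\|_F$, how far can individual eigenvalues move?

To answer them, call a positive integer $\nu$ \emph{admissible} for $\wA$ if there is a unitary $\wU$ such that
\[
\wU^*\wA\wU=\wL+\Delta,\tag{1.6}
\]
where $\wL$ is diagonal and $\Delta$ is strictly block upper triangular for a partition of $\{1,\ldots,n\}$ into at most $\nu$ intervals. Then $\|\Delta\|_F=\dep(\wA)$. The numbers $n$ and $n-s+1$ are admissible. So are the order of the largest of the $s$ triangular summands and the degree of the minimal polynomial of $\wA$ (Lemma 2.3). For admissible $\nu$, set
\[
\beta:=\sqrt{\frac{\nu-1}{\nu}}\,\|\Delta\|_F+\sqrt{\delta(E)^2-\frac1\nu\|\Delta\|_F^2}.\tag{1.7}
\]
We shall see that $\beta$ is real and that $\delta(E)\le\beta\le\min\{\sqrt\nu\,\delta(E),\,\delta(E)+\|\Delta\|_F\}$.

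Our main results are Theorems 3.3 and 3.7. If $\delta(E)>0$, each of the following estimates holds for a suitable permutation:
\begin{align*}
\mathbb{D}_2^2&\le\frac1n|\tr(E)|^2+\beta^2,\tag{1.8}\\
\sum_{i=1}^n|\varepsilon_i|^{2k}&\le30\,k^{7/2}\,k!\;\beta^2\delta(E)^{2k-2}\qquad(k=2,3,\ldots),\tag{1.9}\\
\sum_{i=1}^n\bigg(\exp\frac{\alpha|\varepsilon_i|^2}{\delta(E)^2}-1\bigg)&\le\frac{800}{(1-\alpha)^5}\,\frac{\beta^2}{\delta(E)^2}\qquad(0<\alpha<1),\tag{1.10}\\
\max_i|\varepsilon_i|^2&\le\big(L+4\log(L+10)+8\big)\delta(E)^2,\qquad L:=\log\frac{\beta^2}{\delta(E)^2}.\tag{1.11}
\end{align*}
The permutation may depend on the estimate, and on $k$ or $\alpha$.

For $2\le\nu\le n$, equality is attained in (1.8) for all feasible values of $\tr(E)$, $\delta(E)$ and $\|\Delta\|_F$. Theorem 3.3, which also takes $\delta(A)$ into account, implies all nine estimates of [8, Theorems 3.6 and 3.10]. The estimates (1.9)--(1.11) show that the loss from non-normality, which is the factor $\beta/\delta(E)$ in (1.8), is only $\beta^{1/k}/\delta(E)^{1/k}$ in the $\ell^{2k}$ norm, up to a constant depending on $k$, and is logarithmic in the maximum norm. The constant in (1.9) is optimal up to a factor $O(k^3)$, and the range of $\alpha$ in (1.10) is optimal. In (1.11) the coefficient of $L$ is optimal, and a term of order $\log L$ is necessary.

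The proof of (1.8) follows the method of [3, 8], with a block partition and an exact optimization. The other estimates need a different argument. We replace $\wA$ by an isospectral matrix that solves a nearness problem, and join it to $A$ by an analytic matrix function that is normal on the unit circle. We then apply an operator version of the Lebedev--Milin inequality [12, Chapter 5]. The form of (1.10) is modelled on the exponential inequalities of Chang and Marshall [13] and of Adachi and Tanaka [14] for functions.

Section 2 collects the auxiliary results. Section 3 proves (1.8)--(1.11) and shows their sharpness. Section 4 treats Hermitian matrices, and Section 5 concludes.

\sect{2. Preliminaries}

We start with two classical facts. The second follows from Birkhoff's theorem that a doubly stochastic matrix is a convex combination of permutation matrices, and is used in [2] to prove the first.

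\head{Lemma 2.1.} \emph{{\rm(a)} If $X$ and $Y$ are normal with spectra $\{x_i\}_{i=1}^n$ and $\{y_i\}_{i=1}^n$, then $\sum_i|y_{\pi(i)}-x_i|^2\le\|Y-X\|_F^2$ for some permutation $\pi$.}

\emph{{\rm(b)} If $(s_{ij})$ is doubly stochastic and $(c_{ij})$ is real, then $\sum_jc_{\pi(j)j}\le\sum_{i,j}s_{ij}c_{ij}$ for some permutation $\pi$.}

\medskip

For a block matrix $M=(M_{pq})$ with square diagonal blocks, let $\mathcal{D}_b(M)$, $\mathcal{L}_b(M)$ and $\mathcal{U}_b(M)$ be its block diagonal, strictly block lower and strictly block upper parts. The next lemma is the block form of [3, Lemma 3.1].

\head{Lemma 2.2.} \emph{If $M$ is normal and has at most $\nu$ diagonal blocks, then}
\[
\|\mathcal{U}_b(M)\|_F^2\le(\nu-1)\|\mathcal{L}_b(M)\|_F^2.
\]

\noindent{\bf Proof.} Let $W=\diag(I,2I,3I,\ldots)$ be partitioned in the same way as $M$. Then
\[
0=\tr\big(W[M^*,M]\big)=\sum_{p<q}(q-p)\|M_{pq}\|_F^2-\sum_{p>q}(p-q)\|M_{pq}\|_F^2.
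\]
The claim follows because $1\le|p-q|\le\nu-1$ in both sums. \qed

\head{Lemma 2.3.} \emph{{\rm(a)} If $\wA$ is unitarily similar to a direct sum of upper triangular matrices of orders $n_1,\ldots,n_s$, then $\max_pn_p$ is admissible. Hence so are $n-s+1$ and $n$.}

\emph{{\rm(b)} The degree of the minimal polynomial of $\wA$ is admissible.}

\head{Proof.} (a) Reorder the basis so that the $j$-th group consists of the $j$-th basis vectors of all summands with $n_p\ge j$. Different summands do not interact, so the new matrix is block upper triangular and its diagonal blocks are diagonal. Moreover, $\max_pn_p\le n-s+1\le n$. Schur's theorem shows that the hypothesis always holds with $s=1$.

(b) Let $\prod_{j=1}^m(x-\mu_j)$ be the minimal polynomial. Put $V_0=\{0\}$ and $V_r=\ker\prod_{j=1}^r(\wA-\mu_jI)$. These spaces increase to $V_m=\mathbb{C}^n$, and $(\wA-\mu_rI)V_r\subseteq V_{r-1}$. With respect to the orthogonal sum of the spaces $V_r\ominus V_{r-1}$, the matrix $\wA$ is block upper triangular with diagonal blocks $\mu_rI$. \qed

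\medskip

The normal space to a similarity orbit at $T$ consists of the matrices whose adjoints commute with $T$; see Arnold [15]. We use this observation as follows.

\head{Lemma 2.4.} \emph{Let $M$ be normal. Among the matrices with a prescribed characteristic polynomial, let $T$ be nearest to $M$ in the Frobenius norm, and put $G=T-M$. Then $T-zG$ is normal whenever $|z|=1$.}

\head{Proof.} For every matrix $Y$, the function $t\mapsto\|\e^{tY}T\e^{-tY}-M\|_F^2$ of a real variable has a minimum at $t=0$. Therefore
\[
0=\operatorname{Re}\tr\big(G^*[Y,T]\big)=\operatorname{Re}\tr\big(Y[T,G^*]\big).
\]
The choice $Y=[T,G^*]^*$ gives $[T,G^*]=0$, and hence $[G,T^*]=0$. It follows that
\[
[T-zG,(T-zG)^*]=[T,T^*]+|z|^2[G,G^*].
\]
The right-hand side is constant on the unit circle, and it vanishes at $z=1$ because $T-G=M$. \qed

\medskip

Finally, we quote the determinant formula of Pincus, Helton and Howe; see [16, 17].

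\head{Lemma 2.5.} \emph{Let $X$ and $Y$ be bounded operators on a separable Hilbert space such that $[X,Y]$ is of trace class. Then $\e^X\e^Y\e^{-X}\e^{-Y}-I$ is of trace class, and the Fredholm determinant satisfies}
\[
\det\big(\e^X\e^Y\e^{-X}\e^{-Y}\big)=\exp\tr[X,Y].
\]

\sect{3. Perturbation bounds for the spectrum of a normal matrix}

In this section we fix an admissible $\nu$ and a corresponding decomposition (1.6), and abbreviate
\[
\delta:=\delta(E),\qquad d:=\|\Delta\|_F,\qquad\kappa:=\sqrt{\frac{\nu-1}{\nu}},\qquad\text{so that}\qquad\beta=\kappa d+\sqrt{\delta^2-\frac{d^2}{\nu}}.
\]

\subs{3.1. Two key lemmas.} The first lemma estimates the distance from $A$ to the diagonal part of the Schur form.

\head{Lemma 3.1.} \emph{We have $d\le\sqrt\nu\,\delta$, and}
\begin{gather*}
\delta\le\beta\le\min\{\sqrt\nu\,\delta,\ \delta+d\},\tag{3.1a}\\
\|\wU\wL\wU^*-\tau I-A\|_F^2\le\delta^2+2\kappa d\min\{\beta,\delta(A)\}-d^2\le\beta^2.\tag{3.1b}
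\end{gather*}

\noindent{\bf Proof.} If $\nu=1$, then $\Delta=0$ and $\beta=\delta$, and the assertions are immediate. Let $\nu\ge2$. Partition $M=\wU^*A\wU$ in the same way as $\Delta$, and put
\[
u=\|\mathcal{U}_b(M)\|_F,\qquad\ell=\|\mathcal{L}_b(M)\|_F,\qquad r=\|\wL-\tau I-\mathcal{D}_b(M)\|_F.
\]
Since $\wU^*(E-\tau I)\wU=\wL-\tau I+\Delta-M$, we have
\[
\delta^2=r^2+\ell^2+\|\Delta-\mathcal{U}_b(M)\|_F^2\ge r^2+\ell^2+(d-u)^2.\tag{3.2}
\]
Consequently,
\[
\|\wL-\tau I-M\|_F^2=r^2+\ell^2+u^2\le\delta^2+2du-d^2.\tag{3.3}
\]
Put $y=u/\kappa$. By Lemma 2.2,
\[
y^2=u^2+\frac{u^2}{\nu-1}\le u^2+\ell^2.\tag{3.4}
\]
As $u^2+\ell^2\le\delta(M)^2=\delta(A)^2$, this shows that $y\le\delta(A)$. From (3.2) and (3.4) we also get
\[
\delta^2\ge y^2-u^2+(d-u)^2=(y-\kappa d)^2+\frac{d^2}{\nu}.
\]
Hence $d\le\sqrt\nu\,\delta$ and $y\le\beta$. Substituting $u=\kappa y$ into (3.3) proves the first inequality in (3.1b). The second follows from the identity
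\[
\beta^2=\delta^2+2\kappa d\beta-d^2,\tag{3.5}
\]
which is a rearrangement of $(\beta-\kappa d)^2=\delta^2-d^2/\nu$.

To prove (3.1a), write $\beta=\sqrt{\nu-1}\,p+q$ with $p=d/\sqrt\nu$, $q\ge0$ and $p^2+q^2=\delta^2$. Then $\beta\ge p+q\ge\delta$, and $\beta\le\sqrt\nu\,\delta$ by the Cauchy--Schwarz inequality. The bound $\beta\le d+\delta$ is clear. \qed

\medskip

The second lemma concerns operators. When $N$ is multiplication by a scalar analytic function $f=\sum_{j\ge1}f_jz^j$ and $\mathcal{M}$ is the Hardy space, the number $a$ below equals $\sum_jj|f_j|^2$, and (3.6) is a variant of the Lebedev--Milin inequality. The use of Lemma 2.5 is borrowed from the operator-theoretic proofs of the strong Szeg\H{o} theorem [18, 19].

\head{Lemma 3.2.} \emph{Let $N$ be a bounded normal operator on a separable Hilbert space, and let $P$ be the orthogonal projection onto a closed $N$-invariant subspace $\mathcal{M}$. Suppose that $a:=\|PN(I-P)\|_F^2\le\sigma^2$, where $0<\sigma<\infty$. If $v\in\mathcal{M}$ is a unit vector orthogonal to $N\mathcal{M}$, then}
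\begin{align*}
\|\e^{\gamma N}v\|^2&\le1+2|\gamma|^2\e^{a|\gamma|^2}\|Nv\|^2\qquad(\gamma\in\mathbb{C}),\tag{3.6}\\
\|N^kv\|^2&\le2\e\,k^{3/2}\,k!\,\sigma^{2k-2}\|Nv\|^2\qquad(k=1,2,\ldots).\tag{3.7}
\end{align*}

\noindent{\bf Proof.} (a) Replacing $N$ by $\gamma N$, it suffices to prove (3.6) for $\gamma=1$. Let $S=N|_{\mathcal{M}}$. Then $S^*v=0$. By normality, on $\mathcal{M}$ we have
\[
[S^*,S]=PN^*NP-PNPN^*P=PN(I-P)N^*P,
\]
which is a positive operator with trace $a$. The operator $Q=\e^{N-N^*}=\e^{-N^*}\e^N$ is unitary. Its compression to $\mathcal{M}$ is
\[
R=PQ|_{\mathcal{M}}=\e^{-S^*}\e^S,
\]
so $R$ is an invertible contraction. Thus
\[
K:=(R^*R)^{-1}=\e^{-S}\e^{S^*}\e^S\e^{-S^*}\ge I.
\]
By Lemma 2.5 with $X=-S$ and $Y=S^*$, the operator $K-I$ is of trace class and $\det K=\e^a$. All eigenvalues of $K$ are at least $1$, so each is at most $\e^a$. Therefore
\[
K-I=K(I-K^{-1})\le\e^a(I-R^*R).
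\]
Since $\e^{-S^*}v=v$, we have $\langle Kv,v\rangle=\|\e^S\e^{-S^*}v\|^2=\|\e^Nv\|^2$. Hence
\[
\|\e^Nv\|^2-1\le\e^a\big(1-\|PQv\|^2\big)=\e^a\|(I-P)(Q-I)v\|^2\le\e^a\|(N-N^*)v\|^2,
\]
where the last step uses the spectral theorem and $|\e^{\mathrm{i}t}-1|\le|t|$ for real $t$. Now $\langle Nv,N^*v\rangle=\langle N^2v,v\rangle=0$ and $\|N^*v\|=\|Nv\|$. So $\|(N-N^*)v\|^2=2\|Nv\|^2$, and (3.6) follows.

(b) Averaging (3.6) over the circle $|\gamma|^2=t$ gives
\[
\sum_{j\ge1}\frac{t^j}{(j!)^2}\|N^jv\|^2\le2t\,\e^{\sigma^2t}\|Nv\|^2.
\]
Keep the term $j=k$, take $t=k/\sigma^2$, and use
\[
k!\le\e\sqrt k\,(k/\e)^k.\tag{3.8}
\]
This yields (3.7). \qed

\subs{3.2. The estimates based on a block Schur form.} Lemma 3.1 leads directly to the optimal $\ell^2$ bound.

\head{Theorem 3.3.} \emph{Let $A\in\mathbb{C}^{n\times n}$ be normal, let $\wA=A+E$ be arbitrary, and let $\nu$ be admissible for $\wA$. Define $\beta$ by {\rm(1.7)}. Then there is a permutation $\pi$ of $\{1,\ldots,n\}$ such that}
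\begin{align*}
\mathbb{D}_2^2&\le\|E\|_F^2+2\sqrt{\frac{\nu-1}{\nu}}\,\min\{\beta,\delta(A)\}\,\|\Delta\|_F-\|\Delta\|_F^2\tag{3.9a}\\
&\le\frac1n|\tr(E)|^2+\beta^2.\tag{3.9b}
\end{align*}

\noindent{\bf Proof.} Apply Lemma 2.1(a) to the normal matrices $A$ and $\wU\wL\wU^*-\tau I$. It gives a permutation for which $\sum_i|\varepsilon_i|^2$ is at most the left-hand side of (3.1b). Since $\sum_i\varepsilon_i=0$, we have $\mathbb{D}_2^2=n|\tau|^2+\sum_i|\varepsilon_i|^2$. Also $\|E\|_F^2=n|\tau|^2+\delta^2$. Both inequalities now follow from (3.1b). \qed

\head{Remark 3.4.} Theorem 3.6 of [8] bounds $\mathbb{D}_2^2-\|E\|_F^2$ by each of
\[
(\nu-1)\delta^2,\quad\sqrt\nu\,\delta d,\quad2\delta d+d^2,\quad2\sqrt{\nu-1}\,\delta d-d^2,\quad\kappa^2\delta(A)^2,\quad2\kappa\delta(A)d-d^2,\tag{3.10}
\]
with $\nu=n$. Theorem 3.10 of [8] gives the first, second and fourth with $\nu=n-s+1$. The corresponding term in (3.9a),
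\[
\Gamma=2\kappa d\min\{\beta,\delta(A)\}-d^2,
\]
is no larger than any of the six. For the first, use $\Gamma\le\beta^2-\delta^2$ and (3.1a). For the second, the Cauchy--Schwarz inequality gives
\[
2\kappa\beta-d=\frac{\nu-2}{\sqrt\nu}\,\frac{d}{\sqrt\nu}+2\kappa\sqrt{\delta^2-\frac{d^2}{\nu}}\le\delta\sqrt{\frac{(\nu-2)^2+4(\nu-1)}{\nu}}=\sqrt\nu\,\delta.
\]
The third and fourth follow from the two upper bounds in (3.1a). The last two follow from $\Gamma\le2\kappa\delta(A)d-d^2\le\kappa^2\delta(A)^2$.

Moreover, $\nu$ can be much smaller than $n-s+1$. For a direct sum of $n/2$ Jordan blocks of order two, $\nu=2$ is admissible, while $n-s+1=n/2+1$. If $\wA$ is normal, then $\nu=1$ is admissible and (3.9a) is the Hoffman--Wielandt bound.

\head{Example 3.5.} We rescale the familiar example for the sharpness of (1.3). Let $J_m$ be the matrix of order $m\ge2$ with ones on the superdiagonal and zeros elsewhere. Let $C_m$ be the cyclic permutation matrix obtained from $J_m$ by placing a one in position $(m,1)$. Choose any $2\le\nu\le n$, $\tau\in\mathbb{C}$, $\delta\ge0$ and $0\le d\le\sqrt\nu\,\delta$. Compute $\beta$ from these numbers, and set
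\[
A=\frac{\beta}{\sqrt\nu}\,C_\nu\oplus0_{n-\nu},\qquad\wA=\Big(\frac{d}{\sqrt{\nu-1}}\,J_\nu\oplus0_{n-\nu}\Big)+\tau I.
\]
Then $A$ is normal, $\nu$ is admissible, $\tr(E)=n\tau$ and $\dep(\wA)=d$. By (3.5),
\[
\delta(E)^2=\frac{\beta^2}{\nu}+(\kappa\beta-d)^2=\delta^2.
\]
All eigenvalues of $\wA$ equal $\tau$, so $\mathbb{D}_2^2=n|\tau|^2+\beta^2$ for every permutation. Hence (3.9b) is the smallest valid bound depending only on $n$, $\nu$, $\tr(E)$, $\|E\|_F$ and $\|\Delta\|_F$, throughout the range allowed by Lemma 3.1.

\subs{3.3. The estimates based on a nearest isospectral matrix.} We now construct one doubly stochastic matrix that controls all even moments of the displacements. The parameter $\theta$ below balances the distance from $A$ against the departure from normality.

\head{Lemma 3.6.} \emph{Suppose that $\delta>0$, and let $0<\theta<1$. There is a doubly stochastic matrix $(s_{ij})$ such that, for every integer $k\ge1$,}
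\[
\sum_{i,j=1}^ns_{ij}\,|\wl_i-\lambda_j-\tau|^{2k}\le\frac{4\e}{\theta}\,k^{5/2}\,k!\,\big(\delta^2+\theta\beta^2\big)^k.\tag{3.11}
\]

\noindent{\bf Proof.} Replacing $\wA$ by $\wA-\tau I$ leaves $\delta$, $d$, $\nu$ and $\beta$ unchanged. We may therefore assume that $\tau=0$, so that $\|E\|_F=\delta$. Put $\sigma^2=\delta^2+\theta\beta^2$.

(a) \emph{The nearness problem.} Let $\mathscr{S}$ be the set of matrices with the same characteristic polynomial as $\wA$. This set is closed, so it contains a matrix $T$ nearest to $(1-\theta)A$. We use the identity
\[
\|(1-\theta)X+\theta Y\|_F^2=(1-\theta)\|X\|_F^2+\theta\|Y\|_F^2-\theta(1-\theta)\|X-Y\|_F^2.\tag{3.12}
\]
For $Z\in\mathscr{S}$, it gives
\[
\|Z-(1-\theta)A\|_F^2=(1-\theta)\|Z-A\|_F^2+\theta\dep(Z)^2+\theta\sum_i|\wl_i|^2-\theta(1-\theta)\|A\|_F^2.
\]
Thus $T$ minimizes
\[
\Phi(Z)=\|Z-A\|_F^2+\frac{\theta}{1-\theta}\dep(Z)^2
\]
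over $\mathscr{S}$. Compare $T$ with $Z=\wU(\wL+(1-\theta)\Delta)\wU^*\in\mathscr{S}$. Here $\dep(Z)=(1-\theta)d$ and $Z-A=(1-\theta)E+\theta(\wU\wL\wU^*-A)$. By (3.12) and (3.1b),
\[
\Phi(Z)=(1-\theta)\delta^2+\theta\|\wU\wL\wU^*-A\|_F^2\le\sigma^2.
\]
Writing $F=T-A$, we conclude that
\[
\|F\|_F^2+\frac{\theta}{1-\theta}\dep(T)^2\le\sigma^2.\tag{3.13}
\]

(b) \emph{An analytic matrix function.} Apply Lemma 2.4 with $M=(1-\theta)A$. Then $G=\theta T+(1-\theta)F$, and $T-zG=(1-\theta z)B(z)$, where
\[
B(z)=T-b(z)F,\qquad b(z)=\frac{(1-\theta)z}{1-\theta z}=\sum_{j\ge1}b_jz^j,\qquad b_j=(1-\theta)\theta^{j-1}.
\]
Therefore $B(z)$ is normal for $|z|=1$. Also $B(0)=T$, $B(1)=A$, and
\[
\sum_{j\ge1}b_j^2=\frac{1-\theta}{1+\theta},\qquad\sum_{j\ge1}j\,b_j^2=\frac{1}{(1+\theta)^2}.\tag{3.14}
\]

(c) \emph{Invariant subspaces.} Let $L^2$ be the space of square integrable $\mathbb{C}^n$-valued functions on the unit circle, with normalized arc length. Let $H^2\subset L^2$ be the Hardy space, and identify vectors in $\mathbb{C}^n$ with constant functions. Multiplication by $B(z)$ is a bounded normal operator $N$ on $L^2$.

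By Schur's theorem, there is an orthonormal basis $v_1,\ldots,v_n$ of $\mathbb{C}^n$ in which $T$ is upper triangular with diagonal $\wl_1,\ldots,\wl_n$. For $0\le i\le n$, let $P_i$ be the orthogonal projection onto
\[
\mathcal{M}_i=\big\{f\in H^2:f(0)\in\operatorname{span}\{v_1,\ldots,v_i\}\big\}.
\]
For $i\ge1$, put $N_i=N-\wl_iI$. Then $\mathcal{M}_i$ is the orthogonal sum of $\mathcal{M}_{i-1}$ and $\mathbb{C}v_i$. Since $B(0)=T$, we have $N_i\mathcal{M}_i\subseteq\mathcal{M}_{i-1}$. In particular, $\mathcal{M}_i$ is invariant under $N_i$, and $v_i\perp N_i\mathcal{M}_i$.

Let $a_i=\|P_iN(I-P_i)\|_F^2$. This number does not change when a scalar is added to $N$. We claim that
\[
a_i=\frac{\|F\|_F^2}{(1+\theta)^2}\qquad(0\le i\le n).\tag{3.15}
\]
For $i=n$ we have $\mathcal{M}_n=H^2$. The functions $z^{-l}v_p$ with $l\ge1$ and $1\le p\le n$ form an orthonormal basis of its orthogonal complement, and
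\[
P_nN(z^{-l}v_p)=-\sum_{j\ge l}b_jz^{j-l}Fv_p.
\]
Summing the squared norms and using (3.14) gives (3.15) for $i=n$. For $1\le i\le n$, the relations $N_i^*v_i\perp\mathcal{M}_i$ and $N_iv_i\in\mathcal{M}_{i-1}$ give
\[
a_i=\|P_{i-1}N_i(I-P_i)\|_F^2+\|N_i^*v_i\|^2,\qquad
a_{i-1}=\|P_{i-1}N_i(I-P_i)\|_F^2+\|N_iv_i\|^2.
\]
These are equal because $N_i$ is normal, which proves (3.15).

By (3.13) and (3.15), $a_i\le\sigma^2$. Thus (3.7) applies to $N_i$, $\mathcal{M}_i$ and $v_i$. Next, $N_iv_i=(T-\wl_iI)v_i-b(z)Fv_i$ is an orthogonal sum in $L^2$. Hence (3.14) and (3.13) yield
\[
\sum_{i=1}^n\|N_iv_i\|^2=\dep(T)^2+\frac{1-\theta}{1+\theta}\|F\|_F^2\le\frac{1-\theta}{\theta}\,\sigma^2.
\]
Summing (3.7) over $i$, we obtain
\[
\sum_{i=1}^n\|N_i^kv_i\|^2\le\frac{1-\theta}{\theta}\,2\e\,k^{3/2}\,k!\,\sigma^{2k}.\tag{3.16}
\]

(d) \emph{Evaluation at $z=1$.} Define
\[
w(z)=\frac{z-\theta}{1-\theta z}=(1+\theta)b(z)-\theta,\qquad\phi_0=1,\qquad\phi_j=\sqrt{\frac{1+\theta}{1-\theta}}\;b\,w^{j-1}\quad(j\ge1).
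\]
The scalar functions $\phi_j$ are orthonormal on the circle. Indeed, $\phi_j(0)=0$ for $j\ge1$, so these are orthogonal to $\phi_0$. On the circle, $|w|=1$, and $|\phi_1|^2=(1-\theta^2)/|1-\theta z|^2$ is the Poisson kernel at $\theta$. For $j\ge l\ge1$, the inner product $\langle\phi_j,\phi_l\rangle$ is therefore the value of $w^{j-l}$ at $\theta$, which is $1$ if $j=l$ and $0$ otherwise.

Each $\phi_j$ is a polynomial in $b$ of degree exactly $j$. The function
\[
(N_i^kv_i)(z)=\big(T-\wl_iI-b(z)F\big)^kv_i
\]
is a polynomial in $b$ of degree at most $k$, with vector coefficients. So it equals $\sum_{j=0}^k\phi_jc_j$ with $c_j\in\mathbb{C}^n$ and $\sum_j\|c_j\|^2=\|N_i^kv_i\|^2$. Evaluating at $z=1$ and applying the Cauchy--Schwarz inequality, we find
\[
\|(A-\wl_iI)^kv_i\|^2\le\Big(1+k\,\frac{1+\theta}{1-\theta}\Big)\|N_i^kv_i\|^2\le\frac{2k}{1-\theta}\|N_i^kv_i\|^2.\tag{3.17}
\]

Finally, let $x_1,\ldots,x_n$ be an orthonormal basis with $Ax_j=\lambda_jx_j$, and set $s_{ij}=|x_j^*v_i|^2$. This matrix is doubly stochastic and does not depend on $k$. The left-hand side of (3.17) equals $\sum_js_{ij}|\wl_i-\lambda_j|^{2k}$. Combining (3.16) and (3.17) gives (3.11). \qed

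\medskip

Different choices of $\theta$ give the following three estimates. The case $\delta(E)=0$ is excluded because then $E=\tau I$, and every eigenvalue is simply shifted by $\tau$.

\head{Theorem 3.7.} \emph{Let $A\in\mathbb{C}^{n\times n}$ be normal, let $\wA=A+E$ with $\delta(E)>0$, and let $\nu$ be admissible for $\wA$. Define $\varepsilon_i$ by {\rm(1.2)} and $\beta$ by {\rm(1.7)}.}

\emph{{\rm(a)} For each integer $k\ge2$ there is a permutation $\pi$ such that}
\[
\sum_{i=1}^n|\varepsilon_i|^{2k}\le30\,k^{7/2}\,k!\;\beta^2\delta(E)^{2k-2}.\tag{3.18a}
\]

\emph{{\rm(b)} For each $0<\alpha<1$ there is a permutation $\pi$ such that}
\[
\sum_{i=1}^n\bigg(\exp\frac{\alpha|\varepsilon_i|^2}{\delta(E)^2}-1\bigg)\le\frac{800}{(1-\alpha)^5}\,\frac{\beta^2}{\delta(E)^2}.\tag{3.18b}
\]

\emph{{\rm(c)} With $L=\log(\beta^2/\delta(E)^2)$, there is a permutation $\pi$ such that}
\[
\max_i|\varepsilon_i|^2\le\big(L+4\log(L+10)+8\big)\delta(E)^2.\tag{3.18c}
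\]

\noindent{\bf Proof.} By (3.1a), $\beta\ge\delta$. Hence $L\ge0$, and the values of $\theta$ chosen below lie in $(0,1)$.

(a) Take $\theta=\delta^2/(k\beta^2)$. Since $(1+1/k)^k\le\e$, the right-hand side of (3.11) is at most $4\e^2k^{7/2}k!\,\beta^2\delta^{2k-2}$. Now apply Lemma 2.1(b), noting that $4\e^2<30$.

(b) Take $\theta=(1-\alpha)\delta^2/(5\beta^2)$, and put $\rho=\alpha(\delta^2+\theta\beta^2)/\delta^2$. Then
\[
1-\rho=(1-\alpha)\Big(1-\frac\alpha5\Big)\ge\frac45(1-\alpha).
\]
Multiply (3.11) by $\alpha^k/(k!\,\delta^{2k})$ and sum over $k\ge1$. Using
\[
\sum_{k\ge1}k^{5/2}\rho^k\le\sum_{k\ge1}k^3\rho^k=\frac{\rho(1+4\rho+\rho^2)}{(1-\rho)^4}\le\frac{6}{(1-\rho)^4},
\]
we obtain
\[
\sum_{i,j}s_{ij}\bigg(\exp\frac{\alpha|\wl_i-\lambda_j-\tau|^2}{\delta^2}-1\bigg)\le\frac{24\e}{\theta(1-\rho)^4}\le\frac{120\e\,(5/4)^4}{(1-\alpha)^5}\,\frac{\beta^2}{\delta^2}.
\]
As $120\e\,(5/4)^4<800$, Lemma 2.1(b) gives (3.18b).

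(c) Let $k=\lceil L+4\log(L+10)+7\rceil$, and take the permutation from (a). By (3.8),
\[
\max_i|\varepsilon_i|^{2k}\le30\e\,k^4\e^{L-k}\,(k\delta^2)^k.
\]
Since $\log(L+10)\le\log10+L/10$, we have $k\le1.4L+18\le1.8(L+10)$. Therefore
\[
30\e\,k^4\le30\e\,(1.8)^4(L+10)^4\le\e^7(L+10)^4\le\e^{k-L}.
\]
It follows that $\max_i|\varepsilon_i|^2\le k\delta^2$, which implies (3.18c). \qed

\head{Remark 3.8.} Taking $\nu\le n$ and using (3.1a), we have
\[
\frac{\beta^2}{\delta^2}\le\min\Big\{\nu,\Big(1+\frac d\delta\Big)^2\Big\}\le\min\Big\{n,\Big(1+\frac d\delta\Big)^2\Big\}.
\]
This gives the inequality in the abstract. It also shows that Theorem 3.7 is independent of the dimension once $d/\delta$ or $\nu$ is bounded. Since $n|\tau|^2+\delta^2=\|E\|_F^2$, part (c) and the Cauchy--Schwarz inequality provide a permutation with
\[
\mathbb{D}_\infty\le\sqrt{\log\nu+4\log(\log\nu+10)+8+\frac1n}\;\|E\|_F.\tag{3.19}
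\]
With $\nu=n$, this replaces the factor $\sqrt n$ obtained from [8, Remark 3.9] by $(1+o(1))\sqrt{\log n}$. The numerical constants have not been optimized. When $\beta/\delta$ is small, the bound $\max_i|\varepsilon_i|\le\beta$ from Theorem 3.3 is better than (3.18c).

\head{Example 3.9.} The following matrices are built from the partial sums of $-\log(1-z)$, the extremal function for the Lebedev--Milin inequalities. For $n\ge2$, let
\[
A=\sum_{j=1}^{n-1}\frac1j\,C_n^j,\qquad\wA=\sum_{j=1}^{n-1}\frac1j\,J_n^j,\qquad h=\sum_{j=1}^{n-1}\frac1j,
\]
and take $\nu=n$. The circulant $A$ is normal and has the eigenvalue $h$, while $\wA$ is nilpotent. The matrix $C_n^j-J_n^j$ has $j$ ones, on the $(n-j)$-th subdiagonal, and no other nonzero entries. Thus
\[
\tau=0,\qquad\delta^2=\|E\|_F^2=h,\qquad n-1\le d^2=\sum_{j=1}^{n-1}\frac{n-j}{j^2}\le2n.
\]
Since $\log n\le h\le1+\log n\le n$, we have
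\[
\frac{(n-1)^2}{n}\le\beta^2\le(\delta+d)^2\le6n.
\]
For every permutation, $\mathbb{D}_\infty=\max_i|\varepsilon_i|=h=\sqrt h\,\delta$. This has three consequences.

(a) Let $c_k$ be the least constant that can replace $30k^{7/2}k!$ in (3.18a) for all $n$. Take $n=\lceil\e^k\rceil\le2\e^k$, so that $h\ge k$. By (3.8),
\[
c_k\ge\frac{h^{k+1}}{6n}\ge\frac{k^{k+1}}{12\e^k}\ge\frac{\sqrt k\,k!}{33}.
\]
Hence (3.18a) is optimal up to a factor $O(k^3)$, and $c_k^{1/(2k)}\sim\sqrt{k/\e}$ as $k\to\infty$.

(b) For $\alpha\ge1$, the left-hand side of (3.18b) is at least $\e^h-1\ge n-1$. On the other hand,
\[
\beta^2/\delta^2\le(1+d/\delta)^2\le6n/h=o(n).
\]
So for $\alpha\ge1$, neither (3.18b) nor the inequality in the abstract holds with a constant depending only on $\alpha$.

(c) As $n\to\infty$ we have $L\to\infty$. Moreover, $L\le\log n\le h$ and $L\le\log(6n/h)\le h-\log h+\log6$. Thus, for large $n$ and every permutation,
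\[
\max_i|\varepsilon_i|^2=h\delta^2\ge(L+\log L-\log6)\,\delta^2.
\]
So the first term in (3.18c) is exact and the second has the right order. Also $\mathbb{D}_\infty\ge\sqrt{\log n}\,\|E\|_F$. Together with (3.19), this gives
\[
\sup\ \min_\pi\frac{\mathbb{D}_\infty}{\|E\|_F}=(1+o(1))\sqrt{\log n}\qquad(n\to\infty),
\]
where the supremum is over all normal $A$ and all $E\ne0$ of order $n$.

\sect{4. Perturbation bounds for the spectrum of a Hermitian matrix}

If $A$ is Hermitian, the value $\nu=2$ can be used in Theorem 3.3 whatever the structure of $\wA$.

\head{Theorem 4.1.} \emph{Let $A\in\mathbb{C}^{n\times n}$ be Hermitian, let $\wA=A+E$ be arbitrary, and let $\wL+\Delta$ be a Schur form of $\wA$. Then $\|\Delta\|_F\le\sqrt2\,\delta(E)$, and there is a permutation $\pi$ of $\{1,\ldots,n\}$ for which {\rm(3.9a)} and {\rm(3.9b)} hold with $\nu=2$. In particular,}
\[
\mathbb{D}_2^2\le\|E\|_F^2+\|\Delta\|_F\sqrt{2\delta(E)^2-\|\Delta\|_F^2}.\tag{4.1}
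\]

\noindent{\bf Proof.} Use the partition into blocks of order one. In the proof of Lemma 3.1 for $\nu\ge2$, the number of blocks enters only through (3.4). The matrix $M=\wU^*A\wU$ is now Hermitian, so $u=\ell$ and (3.4) holds with $\nu=2$. Lemma 3.1 and the proof of Theorem 3.3 therefore apply with this value. Finally,
\[
\beta^2=\bigg(\frac{d}{\sqrt2}+\sqrt{\delta^2-\frac{d^2}{2}}\bigg)^2=\delta^2+d\sqrt{2\delta^2-d^2},
\]
which turns (3.9b) into (4.1). \qed

\head{Remark 4.2.} The five estimates of [8, Theorem 4.2] correspond to the entries of (3.10) other than the third, with $\nu=2$. By Remark 3.4, Theorem 4.1 implies all of them. The matrix $A$ in Example 3.5 is Hermitian when $\nu=2$. Hence, for $n\ge2$, equality is attained in (4.1) for every value of $\tr(E)$ and $\delta(E)$ and every $\|\Delta\|_F\in[0,\sqrt2\,\delta(E)]$.

\sect{5. Conclusions}

For a normal matrix under an arbitrary perturbation, we have determined the best $\ell^2$ bound for the spectral variation in terms of $\tr(E)$, $\|E\|_F$, the departure from normality of $\wA$, and the number of blocks in a block Schur form. We have also shown that the centered displacements satisfy an exponential-square inequality exactly in the range $\alpha<1$, and that the worst-case maximal displacement is $(1+o(1))\sqrt{\log n}\,\|E\|_F$. We have not determined the best coefficient of $\log L$ in (3.18c); it lies between $1$ and $4$.

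\sect{References}

{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, Numer. Math. 4 (1962) 24--40.

[2] A.J. Hoffman, H.W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. 20 (1953) 37--39.

[3] J.-G. Sun, On the variation of the spectrum of a normal matrix, Linear Algebra Appl. 246 (1996) 215--223.

[4] W. Li, W. Sun, The perturbation bounds for eigenvalues of normal matrices, Numer. Linear Algebra Appl. 12 (2005) 89--94.

[5] W. Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48 (1975) 11--17.

[6] J.-G. Sun, On the Wielandt--Hoffman theorem, Math. Numer. Sinica 2 (1983) 208--212.

[7] W. Li, S.-W. Vong, On the variation of the spectrum of a Hermitian matrix, Appl. Math. Lett. 65 (2017) 70--76.

[8] X. Xu, C.-S. Zhang, New perturbation bounds for the spectrum of a normal matrix, J. Math. Anal. Appl. 455 (2017) 1937--1955; arXiv:1612.05759.

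[9] X. Xu, New upper bounds for the spectral variation of a general matrix, arXiv:1703.02422.

[10] R. Bhatia, C. Davis, A. McIntosh, Perturbation of spectral subspaces and solution of linear operator equations, Linear Algebra Appl. 52/53 (1983) 45--67.

[11] Q. Tang, A truncated singular-value bound for spectral variation of normal matrices, arXiv:2609.09177.

[12] P.L. Duren, Univalent Functions, Springer, New York, 1983.

[13] S.-Y.A. Chang, D.E. Marshall, On a sharp inequality concerning the Dirichlet integral, Amer. J. Math. 107 (1985) 1015--1033.

[14] S. Adachi, K. Tanaka, Trudinger type inequalities in $\mathbb{R}^N$ and their best exponents, Proc. Amer. Math. Soc. 128 (2000) 2051--2057.

[15] V.I. Arnold, On matrices depending on parameters, Russian Math. Surveys 26 (2) (1971) 29--43.

[16] J.W. Helton, R.E. Howe, Integral operators: commutators, traces, index and homology, in: Proceedings of a Conference on Operator Theory, Lecture Notes in Math. 345, Springer, Berlin, 1973, pp. 141--209.

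[17] T. Ehrhardt, A generalization of Pincus' formula and Toeplitz operator determinants, Arch. Math. 80 (2003) 302--309.

[18] H. Widom, Asymptotic behavior of block Toeplitz matrices and determinants. II, Adv. Math. 21 (1976) 1--29.

[19] E. Basor, J.W. Helton, A new proof of the Szeg\H{o} limit theorem and new results for Toeplitz operators with discontinuous symbol, J. Operator Theory 3 (1980) 23--39.

}

\end{document}
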